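# Continuous Assortment Optimization with Logit Choice Probabilities at a Typical Capacity

Claude

*Autonomous unpublished manuscript*

*Abstract.* We study a seller who must learn which subset of a continuum of products to offer, under logit demand and a capacity constraint. Peeters, den Boer and Mandjes showed that the minimax regret after $T$ customers is of order $T^{2/3}$, up to a logarithmic factor. Their hard instances are tuned to the capacity, and we ask at how many capacities one and the same market can be hard. Suppose that the capacity is drawn uniformly from an interval of length $\sigma$ after the preference function has been fixed. We show that the minimax regret is then of exact order $\min\{T^{2/3},\sqrt{T/\sigma}\}$, so that the rate at a typical capacity is $\sqrt T$. More generally, we construct a policy for which, in every market, the capacities with regret at least $T^{2/3}/n$ are covered by $O(n\log(en))$ intervals of length $nT^{-1/3}$. Conversely, any $n$ such intervals can be made this hard simultaneously. This determines the minimax regret, up to logarithmic factors, for every distribution of the capacity supported away from 0 and 1. For each fixed Lipschitz preference function, our policy has regret $O(\sqrt T\log T)$ at almost every capacity, and the exponent $2/3$ is confined to a set of Hausdorff dimension zero.

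## 1 Introduction

### 1.1 Background and motivation

When a product has a continuously adjustable attribute, an assortment is a subset of an interval. Peeters, den Boer and Mandjes (2022) introduced a logit model for this setting and determined the cost of learning the customers' preferences. Without a capacity constraint, the optimal regret is of order $\log T$. If the volume of the assortment is limited to $c<1$, it can be of order $T^{2/3}$.

The second conclusion rests on a special market. Their lower bound perturbs the preference function $v_0=s/(c(w-s))$, where $w$ is the marginal revenue and $s=0.8c$. At capacity $c$, all products in this market are equally worth offering. At a slightly different capacity, they are strictly ranked. The same paper plots the optimal assortment of a four-product example against $c$, and there ties between different products appear as isolated jumps.

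In practice the capacity comes from shelf space or production limits, and there is no reason for it to be aligned with customers' tastes. This raises a question. *Can one market be hard at many capacities, and what is the cost of learning at a typical one?*

Exact ties are not the whole issue, since a learner is also hurt by near-ties, and these can occur at different products for different capacities. We show that near-ties can persist over a whole range of capacities, but only to an extent that can be quantified sharply.

### 1.2 Contributions

∘ We show that the logit model has a built-in margin property. For any preference function bounded above and below, the volume of the products that are within $z$ of a tie is $O(\sqrt z)$ on average over the capacity. We also bound the set of capacities at which this volume is large. Neither result uses smoothness of the preference function.

∘ We construct a policy whose regret is governed by this volume. Its average regret over any set $E$ of capacities is $O(\sqrt{T/|E|})$. The capacities at which its regret is at least $T^{2/3}/n$ are covered by $O(n\log(en))$ intervals of length $nT^{-1/3}$.

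∘ We prove a converse. Given any $n$ such intervals, we construct one family of markets on which every policy has regret $\Omega(T^{2/3}/n)$ at every capacity in these intervals, away from 0 and 1. The construction works for every admissible revenue function.

∘ We deduce the minimax regret when the capacity is random, up to constants for a uniform distribution and up to $\log^2T$ in general. For a fixed market, the capacities with regret exponent at least $\alpha>1/2$ form a set of Hausdorff dimension at most $(2-3\alpha)/(3\alpha-1)$.

### 1.3 Organization of the paper

Section 2 reviews related work and Section 3 describes the model. Section 4 analyzes the hard capacities of a market, and Section 5 draws the conclusions for a typical capacity. Section 6 lists open questions. The main text explains the ideas, and all proofs are in the Appendix.

## 2 Literature

The closest work is Peeters et al. (2022), from which we take the model and the level-set description of optimal assortments. For each fixed capacity, their policy DUCB has regret $O(T^{2/3}\sqrt{\log T})$. They prove an $\Omega(T^{2/3})$ lower bound for $c\le1/4$ and a particular revenue function.

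For finitely many products, Rusmevichientong et al. (2010) describe the capacitated optimum through an arrangement of lines. Agrawal et al. (2019) and Chen and Wang (2018) give worst-case regret bounds that match up to logarithms. Sauré and Zeevi (2013) and Agrawal et al. (2019) also give bounds that depend on an optimality gap. These regret bounds treat one capacity at a time. We are not aware of earlier bounds on the set of capacities at which a given market is hard to learn.

It is well known that margin conditions speed up nonparametric learning; see Mammen and Tsybakov (1999) and, for bandits, Perchet and Rigollet (2013). In that literature the margin condition is assumed. Here it is a consequence of the choice model. Our criterion is a form of smoothed analysis (Spielman and Teng, 2004). Smoothed analyses of bandits, such as Kannan et al. (2018), perturb the contexts in every period. We perturb a single known number once, and leave the demand model untouched.

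Our policy uses the epochs of Agrawal et al. (2019) and a horizon-dependent confidence bonus in the spirit of Audibert and Bubeck (2009). Its analysis uses the device of doubling the regret and subtracting the gaps, familiar from combinatorial bandits (Wang and Chen, 2017). The margin estimates adapt two tools from harmonic analysis: the passage from oscillatory integrals to sublevel sets (see Carbery et al., 1999) and the overlap argument of Córdoba (1977). The last step of the lower bound is Assouad's method (see Tsybakov, 2009).

## 3 Model

Products are the points of $[0,1]$. Selling product $x$ earns $w(x)$, where $w:[0,1]\to[0,1]$ is known and continuously differentiable with $w'>0$. We write $|S|$ for Lebesgue measure. At capacity $c\in(0,1]$, the feasible assortments form the collection $\mathcal S_c$ of Borel sets $S\subseteq[0,1]$ with $|S|\le c$.

A market is described by an unknown preference function $v$. Put $V(S):=\int_Sv$. A customer who is offered $S$ buys a product in $A\subseteq S$ with probability $V(A)/(1+V(S))$, and buys nothing with probability $1/(1+V(S))$. The expected revenue and its optimal value are
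$$
r(S,v):=\frac{\int_Svw}{1+V(S)},\qquad \varrho_c:=\sup_{S\in\mathcal S_c}r(S,v).
$$

**Assumption 1.** The function $v$ belongs to the class $\mathcal V$ of $L$-Lipschitz functions from $[0,1]$ to $[\underline v,\overline v]$, where $0<\underline v<\overline v$.

A policy $\pi$ selects $S_t\in\mathcal S_c$ for $t=1,\dots,T$ as a measurable, possibly randomized, function of $c$, $T$ and the earlier offers and choices. Its regret is
$$
\Delta_\pi(T,v,c):=\sum_{t=1}^T\mathbb E\,[\varrho_c-r(S_t,v)].
$$
For a probability measure $\nu$ on $(0,1]$, define
$$
\Delta^*(T,\nu):=\inf_\pi\sup_{v\in\mathcal V}\int\Delta_\pi(T,v,c)\,\nu(dc).
$$
Thus the market is chosen with knowledge of $\nu$, after which the capacity is drawn and revealed. The seller and the benchmark have the same capacity. If $\nu$ is a point mass, this is the criterion of Peeters et al. (2022).

For the lower bounds we need $\mathcal V$ to be large enough.

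**Assumption 2.** For a fixed $\gamma\in(0,\frac12)$, we have $\underline v\le w(\gamma/8)/6$, $\overline v\ge2$ and $L\ge L_0$. The constant $L_0$ depends only on $w$ and $\gamma$ and is defined in Appendix A.3.

Throughout, $C$ and $\kappa$ denote positive constants that depend only on $w,\underline v,\overline v,L$ and, where it appears, $\gamma$. Their values may change from line to line.

**Remark 1.** Peeters et al. (2022) also require $v$ to be differentiable, which makes no difference here. For fixed $T$, the regret is continuous in $v$ in the supremum norm, uniformly in $\pi$ and $c$. The finitely many functions in our lower bound can therefore be mollified.

## 4 The hard capacities of a market

### 4.1 Full information optimal solution

In this subsection, $v$ may be any measurable function with values in $[\underline v,\overline v]$. Define
$$
h_c:=v\,(w-\varrho_c),\qquad \ell_c:=\min\{\ell\ge0:|\{h_c>\ell\}|\le c\},\qquad D_c:=h_c-\ell_c .
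$$
The level $\ell_c\in[0,\overline v]$ acts as a shadow price of capacity, and is non-increasing in $c$. Let $S_c^*$ be the set $\{D_c>0\}$, supplemented, if $\ell_c>0$, by the leftmost part of $\{D_c=0\}$ that brings its volume to $c$. Then $\ell_c|S_c^*|=\ell_cc$, and $w\ge\varrho_c$ on $S_c^*$.

**Lemma 1.** *For every Borel set $S\subseteq[0,1]$,*
$$
(1+V(S))\big(\varrho_c-r(S,v)\big)=\varrho_c-\int_Sh_c=\int_{S\triangle S_c^*}|D_c|+\ell_c(c-|S|).\tag{1}
$$
*In particular, $S_c^*$ is optimal. Moreover, for $c<c'$,*
$$
\frac{\ell_{c'}(c'-c)}{1+\overline v}\le\varrho_{c'}-\varrho_c\le\ell_c(c'-c).\tag{2}
$$

By (1), $|D_c(x)|$ measures the cost of a wrong decision about product $x$. The products that are difficult to decide on, and their volume, are
$$
F_c(z):=\{x:|D_c(x)|\le z\},\qquad \mu_c(z):=|F_c(z)|.
$$
At a single capacity, $\mu_c(0)$ can equal one. The next two results show that such behavior is exceptional.

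**Proposition 1.** *For all $z>0$ and all Borel sets $E\subseteq(0,1]$,*
$$
\int_E\mu_c(z)\,dc\le C\sqrt{z|E|}.
$$

**Proposition 2.** *For all $z>0$ and $\lambda\in(0,1]$, the set $\{c:\mu_c(z)\ge\lambda\}$ is covered by at most $C\lambda^{-1}\log(e/\lambda)$ intervals of length $z/\lambda$.*

To see why, represent product $x$ by the point $(w(x),1/v(x))$ in the plane. When $\ell_c>0$, the tied products are those on the line $1/v=(w-\varrho_c)/\ell_c$. By (2), this line keeps moving as $c$ grows. Thin strips around different lines have little overlap, so few of them can contain many products.

**Remark 2.** The effect is due to substitution. If the revenue were $\int_Svw$, products would be ranked by $vw$ at every capacity. An interval on which $vw$ is constant would then stay tied at the threshold over a whole range of capacities.

### 4.2 A policy for incomplete information

The policy estimates $v$ on bins, but may offer any part of a bin. It records the total volume offered from each bin, counted once per epoch. We call this the *exposure* of the bin.

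---

**Exposure-based Upper Confidence Bounds (EUCB)**

1. **Initialization.** Let $N:=\lceil T^{1/3}\rceil$, and split $[0,1]$ into intervals $B_1,\dots,B_N$ of length $1/N$. Put $a_i:=0$ and $k_i:=0$ for all $i$. Define $b(a):=N^{-1}(a/N^2)^{-3/5}$.
2. **Index.** If $a_i<1$, let $U:=\overline v$ on $B_i$. Otherwise, let $U$ on $B_i$ be the point of $[\underline v,\overline v]$ nearest to $k_i/a_i+b(a_i)$.
3. **Assortment selection.** Let $S$ be the optimal assortment of Section 4.1 for preference function $U$ and capacity $c$. Offer $S$ until a customer buys nothing. These periods form an *epoch*.
4. **Update.** For each $i$, add $|S\cap B_i|$ to $a_i$, and add the number of this epoch's sales in $B_i$ to $k_i$. Go to 2.

The policy stops after $T$ customers.

---

**Remark 3.** Offering parts of bins matters. DUCB offers at most $\lfloor cN\rfloor$ whole bins, with $N$ of order $T^{1/3}$. By (1), the unused capacity costs at least $\ell_c(cN-\lfloor cN\rfloor)/(N(1+\overline v))$ per period. Whenever $\ell_c>0$, its regret is therefore at least of order $T^{2/3}$ for infinitely many $T$.

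### 4.3 Regret upper bound

**Proposition 3.** *Let $\pi$ be EUCB. There is a constant $C_1$ such that, for all $T\ge1$, $v\in\mathcal V$ and $c\in(0,1]$,*
$$
\Delta_\pi(T,v,c)\le H_T(c):=C_1T^{2/3}\sum_{k=0}^\infty2^{-2k/3}\mu_c\big(2^kT^{-1/3}\big).
$$

Roughly, the seller pays $T^{-1/3}$ per period for each unit volume of products within $T^{-1/3}$ of a tie. The terms with $k>0$ account for exploring products that are further from a tie. Their weights decay fast enough to be combined with Propositions 1 and 2.

**Theorem 1.** *Let $\pi$ be EUCB, and let $T\ge1$ and $v\in\mathcal V$.*

*(i) We have $\Delta_\pi(T,v,c)\le CT^{2/3}$ for all $c$, and for every Borel set $E\subseteq(0,1]$,*
$$
\int_E\Delta_\pi(T,v,c)\,dc\le C\sqrt{T|E|}.
$$

*(ii) For every $n\in\mathbb N$, the set $\{c:\Delta_\pi(T,v,c)\ge T^{2/3}/n\}$ is covered by at most $Cn\log(en)$ intervals of length $nT^{-1/3}$.*

### 4.4 Regret lower bound

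The next result shows that Theorem 1(ii) is sharp up to the logarithm, and that the intervals can be placed freely.

**Theorem 2.** *Suppose that Assumption 2 holds. Let $T,n\in\mathbb N$, and let $E$ be a union of $n$ intervals of length $nT^{-1/3}$. There is a finite set $\mathcal V_E\subset\mathcal V$ such that, for every policy $\pi$ and every $c\in E\cap[\gamma,1-\gamma]$,*
$$
\frac1{\#\mathcal V_E}\sum_{v\in\mathcal V_E}\Delta_\pi(T,v,c)\ge\kappa\,\frac{T^{2/3}}n .
$$

The family $\mathcal V_E$ does not depend on $c$. In the planar picture of Section 4.1, the baseline market of Peeters et al. (2022) is a straight line. Ours contains a convex arc along which the moving line rolls, so that each capacity in $E$ has its own group of nearly tied products.

The difficulty is that the moving line is itself determined by the market. It must also leave just enough capacity for the seller to have a real choice among the nearly tied products. We meet both requirements by defining the preferences through a differential equation. Small random bumps on the arc then make this choice hard.

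## 5 Regret at a typical capacity

### 5.1 A random capacity

We measure the concentration of a distribution $\nu$ by
$$
Q_\nu(T):=\sup\Big\{\frac{\nu(I_1\cup\dots\cup I_n)}n:\ n\in\mathbb N,\ I_1,\dots,I_n\text{ intervals of length }nT^{-1/3}\Big\}.
$$

**Theorem 3.** *Suppose that Assumption 2 holds, and let $T\ge2$.*

*(i) If $\nu$ is uniform on a subinterval of $(0,1]$ with length $\sigma$ and midpoint in $[\gamma,1-\gamma]$, then*
$$
\kappa\min\big\{T^{2/3},\sqrt{T/\sigma}\big\}\le\Delta^*(T,\nu)\le C\min\big\{T^{2/3},\sqrt{T/\sigma}\big\}.
$$

*(ii) For every probability measure $\nu$ on $[\gamma,1-\gamma]$,*
$$
\kappa\,T^{2/3}Q_\nu(T)\le\Delta^*(T,\nu)\le C\,T^{2/3}Q_\nu(T)\log^2T .
$$

*Both upper bounds are attained by EUCB, which does not use $\nu$.*

By (i), a capacity that is uniform on $(0,1]$ gives regret $\Theta(\sqrt T)$. To force regret of order $T^{2/3}$, the market must be tuned to the capacity with precision $O(T^{-1/3})$.

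Part (ii) also covers discrete uncertainty. If $\nu$ is uniform on $m$ equally spaced points spanning $[\gamma,1-\gamma]$, then $Q_\nu(T)$ is of order $\max\{1/m,T^{-1/6}\}$. The minimax regret is then $\max\{T^{2/3}/m,\sqrt T\}$, up to logarithmic factors.

### 5.2 A fixed market

Our last result concerns one market and one capacity as the horizon grows.

**Theorem 4.** *Fix $v\in\mathcal V$, and let $\pi$ be EUCB with horizon $T$.*

*(i) For almost every $c\in(0,1]$, we have $\Delta_\pi(T,v,c)=O(\sqrt T\log T)$ as $T\to\infty$.*

*(ii) For $\alpha\in(\frac12,\frac23]$, the set*
$$
\Big\{c:\ \limsup_{T\to\infty}\frac{\log(1+\Delta_\pi(T,v,c))}{\log T}\ge\alpha\Big\}
$$
*has Hausdorff dimension at most $(2-3\alpha)/(3\alpha-1)$.*

## 6 Discussion

The rate $T^{2/3}$ in capacitated continuous assortment optimization requires a coincidence between the market and the capacity. When the capacity is uniformly distributed, the same nonparametric class can be learned with regret $\sqrt T$, and no faster.

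Three questions remain. First, the markets in Theorem 2 depend on $T$, as is usual for minimax bounds. We have not shown that a single market attains the bounds of Theorem 4. Second, we do not know whether any logarithmic factor is needed in Theorem 3(ii). Third, the line in Section 4.1 also moves in the discrete logit model. It would be interesting to determine the regret of that model averaged over the cardinality constraint.

## Appendix A: Mathematical proofs of Section 4

### A.1. Proofs of the results in Section 4.1

**Proof of Lemma 1.** The first equality in (1) is the definition of $r$. We have $D_c\ge0$ on $S_c^*$ and $D_c\le0$ elsewhere, and $\ell_c|S_c^*|=\ell_cc$. Hence the last expression in (1) equals $\int_{S_c^*}h_c-\int_Sh_c$, and it differs from the first two by a constant independent of $S$. All three expressions have infimum zero over $\mathcal S_c$, so this constant is zero.

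For the first inequality in (2), apply (1) at capacity $c'$ to $S=S_c^*$. For the second, apply it at capacity $c$ to $S=S_{c'}^*$. □

We record a simple bound for small levels. If $\ell_c\le2z$, then $|w-\varrho_c|\le3z/\underline v$ on $F_c(z)$. Since $w'$ is bounded away from zero,
$$
\ell_c\le2z\quad\Longrightarrow\quad\mu_c(z)\le Cz.\tag{3}
$$

**Proof of Proposition 1.** By (3), the capacities with $\ell_c\le2z$ contribute at most $\min\{1,Cz\}|E|\le C\sqrt{z|E|}$. Split the other capacities into the sets
$$
E_\lambda:=\{c\in E:\lambda<\ell_c\le2\lambda\},\qquad\lambda\in\{2z,4z,8z,\dots\},\quad\lambda<\overline v.
$$
Fix $\lambda$, and put $\eta:=2z/\lambda$ and $J:=[\lambda/(2\overline v),3\lambda/\underline v]$. If $c\in E_\lambda$ and $x\in F_c(z)$, then
$$
w(x)-\varrho_c\in J\qquad\text{and}\qquad\big|\log v(x)+\log(w(x)-\varrho_c)-\log\ell_c\big|\le\eta.
$$
Also, $0\le\varrho_1-\varrho_c\le2\lambda$ by (2). So $x$ lies in the set $X:=\{|w-\varrho_1|\le(2+3/\underline v)\lambda\}$, which satisfies $|X|\le C\lambda$.

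Let $\Gamma$ be a standard normal variable. Since $\mathbf 1\{|y|\le\eta\}\le\sqrt e\,e^{-y^2/(2\eta^2)}=\sqrt e\,\mathbb Ee^{i\Gamma y/\eta}$, we obtain
$$
\int_{E_\lambda}\mu_c(z)\,dc\le\sqrt e\;\mathbb E|\Psi(\Gamma/\eta)|,\tag{4}
$$
where
$$
\Psi(\xi):=\int_{E_\lambda}\int_Xv(x)^{i\xi}\,\ell_c^{-i\xi}\,K_\xi(w(x)-\varrho_c)\,dx\,dc,\qquad K_\xi(s):=\mathbf 1_J(s)\,s^{i\xi}.
$$

The image of the complex measure $v(x)^{i\xi}\mathbf 1_X\,dx$ under $w$ has a density $f$ with $\|f\|_\infty\le C$ and $\|f\|_1\le C\lambda$. By (2), we have $|\varrho_c-\varrho_{c'}|\ge\lambda|c-c'|/(1+\overline v)$ on $E_\lambda$. Hence the image of $\ell_c^{-i\xi}\mathbf 1_{E_\lambda}\,dc$ under $c\mapsto\varrho_c$ has a density $g$ with $\|g\|_\infty\le C/\lambda$ and $\|g\|_1\le|E|$. It follows that $\|f\|_2\|g\|_2\le C\sqrt{|E|}$.

Van der Corput's lemma (Stein, 1993, Chapter VIII, Proposition 2) states that $|\int_Je^{i\phi}|\le Cm^{-1/2}$, with an absolute constant, if $\phi$ is smooth and real with $|\phi''|\ge m$ on the interval $J$. Applied to $\phi(s)=\xi\log s-ts$ for $t\in\mathbb R$, it gives $\|\widehat K_\xi\|_\infty\le C\lambda|\xi|^{-1/2}$. By Plancherel's theorem,
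$$
|\Psi(\xi)|=\Big|\int f\,(K_\xi*g)\Big|\le C\lambda|\xi|^{-1/2}\sqrt{|E|}.
$$
As $\mathbb E|\Gamma|^{-1/2}<\infty$, the right-hand side of (4) is at most $C\lambda\sqrt{\eta|E|}\le C\sqrt{\lambda z|E|}$. Summing over the dyadic values $\lambda<\overline v$ completes the proof. □

**Proof of Proposition 2.** Let $A:=\{c:\mu_c(z)\ge\lambda\}$, and assume that it is nonempty. If $\ell_c\le2z$ for some $c\in A$, then $z/\lambda\ge1/C$ by (3), and a bounded number of intervals covers $(0,1]$. So assume that $\ell_c>2z$ on $A$.

Take $c<c'$ in $A$ and $x,y\in F_c(z)\cap F_{c'}(z)$. From $h_c(x)-h_{c'}(x)=v(x)(\varrho_{c'}-\varrho_c)$ we get $\ell_c\le2\ell_{c'}+\overline v(\varrho_{c'}-\varrho_c)$. Together with (2), this yields
$$
(\ell_c+\ell_{c'})(c'-c)\le C(\varrho_{c'}-\varrho_c).
$$
Next, we have the identity
$$
v(x)v(y)\big(w(y)-w(x)\big)(\varrho_{c'}-\varrho_c)=h_c(x)h_{c'}(y)-h_c(y)h_{c'}(x).
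$$
The right-hand side has absolute value at most
$$
(\ell_c+z)(\ell_{c'}+z)-(\ell_c-z)(\ell_{c'}-z)=2z(\ell_c+\ell_{c'}).
$$
Hence $|x-y|\le Cz/(c'-c)$, and therefore $|F_c(z)\cap F_{c'}(z)|\le Cz/(c'-c)$.

Let $c_1<\dots<c_m$ be a maximal $(z/\lambda)$-separated subset of $A$, and choose $G_j\subseteq F_{c_j}(z)$ with $|G_j|=\lambda$. By the Cauchy–Schwarz inequality,
$$
(m\lambda)^2\le\int_0^1\Big(\sum_j\mathbf 1_{G_j}\Big)^2\le m\lambda+\sum_{j\ne k}\frac{C\lambda}{|j-k|}\le Cm\lambda\log(em).
$$
Thus $m\le C\lambda^{-1}\log(em)$. This gives first $m\le C\lambda^{-2}$, and then $m\le C\lambda^{-1}\log(e/\lambda)$. By maximality, $2m$ intervals of length $z/\lambda$ cover $A$. □

### A.2. Proofs of the results in Section 4.3

Let the policy run for $T$ complete epochs, which can only increase its regret. Write $U^\tau$ and $S^\tau$ for the index and the assortment in epoch $\tau$, and $a_{i,\tau}$ and $k_{i,\tau}$ for the counters after that epoch. Note that $a_{i,\tau}\le T/N\le N^2$. Define
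$$
M_{i,\tau}:=k_{i,\tau}-\sum_{s\le\tau}V(S^s\cap B_i),\qquad Z_i:=\max_{\tau\le T:\ a_{i,\tau}\ge1}\Big(\frac{|M_{i,\tau}|}{a_{i,\tau}}-b(a_{i,\tau})\Big)_+,
$$
with $Z_i:=0$ if there is no such $\tau$.

**Lemma 2.** *For all $y>0$, we have $\mathbb P(Z_i>y/N)\le C\exp(-\kappa y^{1/6})$.*

**Proof.** Given the past, the number of sales in $B_i$ during epoch $\tau$ is geometric on $\{0,1,\dots\}$ with mean $m=V(S^\tau\cap B_i)\le\overline v\,|S^\tau\cap B_i|$. For $|\theta|\le\theta_0:=1/(4+4\overline v)$, its centered log-moment generating function satisfies
$$
-\log\big(1-m(e^\theta-1)\big)-\theta m\le(m+4m^2)\theta^2\le C\theta^2|S^\tau\cap B_i|.
$$
So $\exp(\theta M_{i,\tau}-C\theta^2a_{i,\tau})$ is a supermartingale. For $j\ge0$ with $A_j:=2^{-j}N^2\ge1$, the maximal inequality with $\theta=\pm\theta_0/\sqrt{A_j}$ gives
$$
\mathbb P\big(\exists\tau:\ a_{i,\tau}\le A_j,\ |M_{i,\tau}|\ge u\sqrt{A_j}\big)\le Ce^{-\theta_0u}.
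$$
If $Z_i>y/N$, then for some such $j$ and some $\tau$ with $A_j/2<a_{i,\tau}\le A_j$,
$$
|M_{i,\tau}|\ge\frac{A_j}{2N}\big(2^{3j/5}+y\big)=\tfrac12\sqrt{A_j}\,\big(2^{j/10}+y2^{-j/2}\big).
$$
The last bracket is at least $2^{j/10}$. It is also at least $(2^{j/10})^{5/6}(y2^{-j/2})^{1/6}=y^{1/6}$. The probability in question is therefore at most $C\sum_j\exp(-\theta_0(2^{j/10}+y^{1/6})/4)$. □

**Proof of Proposition 3.** Given the past, epoch $\tau$ has expected length $1+V(S^\tau)$. By (1),
$$
\Delta_\pi(T,v,c)\le\sum_{\tau=1}^T\mathbb ER_\tau,\qquad R_\tau:=\int_{S_c^*}h_c-\int_{S^\tau}h_c .
$$

▷ *Step 1: the error of the index.* Put $Y_i:=Z_i+L/N$ and let $x\in B_i$. Suppose first that $a_{i,\tau-1}\ge1$. Then $(k_{i,\tau-1}-M_{i,\tau-1})/a_{i,\tau-1}$ is a weighted average of $v$ over $B_i$, so it is within $L/N$ of $v(x)$. Hence
$$
-Y_i\le U^\tau(x)-v(x)\le Y_i+2b(a_{i,\tau-1})\le Y_i+4b(a_{i,\tau}),
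$$
where we used $a_{i,\tau}\le2a_{i,\tau-1}$. If instead $a_{i,\tau-1}<1$, then $U^\tau(x)=\overline v$ and $b(a_{i,\tau})\ge b(2)\ge\frac12$.

For $x\in B_i$, define
$$
W_\tau(x):=Y_i+(4+2\overline v)\,b(a_{i,\tau})\,\mathbf 1_{S^\tau}(x).
$$
The value $b(0)=\infty$ affects only a null set. In both cases, $v-U^\tau\le W_\tau$ everywhere, and $U^\tau-v\le W_\tau$ on $S^\tau$.

▷ *Step 2: the regret of an epoch.* Drop the index $\tau$, and put $\hat\varrho:=r(S,U)$ and $\hat h:=U(w-\hat\varrho)$. Lemma 1, applied to $U$, gives $\int_S\hat h=\hat\varrho\ge\int_{S_c^*}\hat h$. Also, $0\le w-\hat\varrho\le1$ on $S$. If $\hat\varrho\ge\varrho_c$, then
$$
\hat\varrho\le\int_Sv\,(w-\hat\varrho)+\|W\|_1\le\int_Sh_c+\|W\|_1\le\varrho_c+\|W\|_1 .
$$
If $\hat\varrho<\varrho_c$, the same argument on $S_c^*$ applies with $U$ and $v$ interchanged. So $|\hat\varrho-\varrho_c|\le\|W\|_1$. It follows that
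$$
\begin{aligned}
\hat h-h_c&=(U-v)(w-\hat\varrho)+v(\varrho_c-\hat\varrho)\le W+\overline v\|W\|_1&&\text{on }S,\\
h_c-\hat h&=(v-U)(w-\varrho_c)+U(\hat\varrho-\varrho_c)\le W+\overline v\|W\|_1&&\text{on }S_c^*.
\end{aligned}
$$
Since $\int_S\hat h\ge\int_{S_c^*}\hat h$, we get $R\le\int_{S\triangle S_c^*}(W+\overline v\|W\|_1)$. On the other hand, $R\ge\int_{S\triangle S_c^*}|D_c|$ by (1). Writing $R=2R-R$, we find
$$
\begin{aligned}
R&\le\int_0^1\big(2W(x)+2\overline v\|W\|_1-|D_c(x)|\big)_+dx\\
&\le\int_0^1\big(4W(x)-|D_c(x)|\big)_+dx+\int_0^1\!\!\int_0^1\big(4\overline vW(y)-|D_c(x)|\big)_+dy\,dx.
\end{aligned}\tag{5}
$$
The second line uses $(s+t-d)_+\le(2s-d)_++(2t-d)_+$ and Jensen's inequality.

▷ *Step 3: summing over epochs.* We claim that for every bin $i$ and every $d\ge0$,
$$
\sum_{\tau=1}^T\mathbb E\int_{B_i}\big(4(1+\overline v)W_\tau(y)-d\big)_+dy\le2N^2\int_0^1\Big(\frac{Cu^{-3/5}}N-d\Big)_+du.\tag{6}
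$$
Separate the two terms of $W_\tau$ as above. By Lemma 2, $\mathbb P(Y_i>y/N)\le Cy^{-5/3}$ for all $y>0$. So $Y_i$ is stochastically dominated by $Cu^{-3/5}/N$, with $u$ uniform on $(0,1)$. Since $T|B_i|\le N^2$, the term $Y_i$ contributes at most half of the right-hand side of (6). Since $b$ is decreasing, the other term contributes, on every sample path, at most
$$
\sum_\tau(a_{i,\tau}-a_{i,\tau-1})\big(Cb(a_{i,\tau})-d\big)_+\le\int_0^{N^2}\big(Cb(a)-d\big)_+da .
$$
The substitution $a=N^2u$ proves (6).

For the second term of (5), use (6) with $d=|D_c(x)|$, sum over $i$, and integrate over $x$. For the first term, use (6) with $d=\inf_{B_i}|D_c|$. As $D_c$ is $C$-Lipschitz, this value of $d$ is at least $|D_c(x)|-C/N$ for all $x\in B_i$. Since $T\le N^3\le8T$, we obtain
$$
\Delta_\pi(T,v,c)\le CT\int_0^1\!\!\int_0^1\big(CT^{-1/3}u^{-3/5}-|D_c(x)|\big)_+dx\,du .
$$
Finally, $\int_0^1(z-|D_c|)_+\le z\mu_c(z)$. Take $C\ge1$ and split the range of $u$ into the sets $\{2^{k-1}<Cu^{-3/5}\le2^k\}$, $k\ge0$. These have measure $O(2^{-5k/3})$, and the proposition follows. □

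**Proof of Theorem 1.** We prove all claims with $H_T(c)$ in place of $\Delta_\pi(T,v,c)$.

(i) Since $\mu_c\le1$, we have $H_T\le CT^{2/3}$. By Proposition 1,
$$
\int_EH_T(c)\,dc\le C\sqrt{T|E|}\sum_{k\ge0}2^{-k/6}.
$$

(ii) Suppose that $H_T(c)\ge T^{2/3}/n$. Since $\sum_k2^{-k/15}<\infty$, there is a $k\ge0$ such that
$$
\mu_c(2^kT^{-1/3})\ge\lambda_k:=\kappa\,2^{3k/5}/n,
$$
provided that $\kappa$ is small enough. In particular, $\lambda_k\le1$. By Proposition 2, the capacities that satisfy this inequality for a given $k$ are covered by at most $Cn2^{-3k/5}\log(en)$ intervals of length $\kappa^{-1}2^{2k/5}nT^{-1/3}$. They are therefore covered by at most $Cn2^{-k/5}\log(en)$ intervals of length $nT^{-1/3}$. Summing over $k$ proves the claim. □

### A.3. Proof of the result in Section 4.4

**Proof of Theorem 2.** In this proof, constants depend only on $w$ and $\gamma$. Write $\delta:=T^{-1/3}$.

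We may assume that $n\delta\le2$. Otherwise, replace $n$ by the smaller number $\lceil T^{1/3}\rceil$ and choose the intervals to cover $[0,1]$. We may also take the intervals to be closed, and extend the last component of $E$ so that $|E|=\sigma:=n^2\delta$. Every component of $E$ has length at least $n\delta$.

Let $\eta>0$ be a small constant, on which the constants $C$ below do not depend. Put
$$
\beta:=\eta\delta,\qquad\lambda:=\beta\Big\lceil\frac1{n\delta}\Big\rceil\in\Big[\frac\eta n,\frac{3\eta}n\Big].
$$
Here $\beta$ will be the width of a bump, and $\lambda$ the capacity reserved for nearly tied products. We take $\eta$ so small that $\lambda\le\gamma/2$. Define
$$
x_0:=\frac\gamma8,\qquad\theta:=\frac{w(x_0)}2,\qquad c_1:=1-\frac\gamma2,
$$
$$
y(c):=1+\lambda-c,\qquad p(c):=x_0\Big(1+\frac{|E\cap(-\infty,c]|}\sigma\Big).
$$
The function $p$ will be the point of tangency. It takes values in $[\gamma/8,\gamma/4]$, and has slope $x_0/\sigma$ on $E$ and slope zero elsewhere. For $c\in[\lambda,c_1]$ we have $y(c)\in(\gamma/2,1]$.

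▷ *Step 1: the moving line.* For unknown functions $\rho_c$, $l_c$ and $A_c$ of $c\in[\lambda,c_1]$, write
$$
q_c(x):=\frac{l_c}{w(x)-\rho_c},\qquad x\in[x_0,1].
$$
Consider the system
$$
\rho_c'=\frac{l_c}{1+A_c+\lambda q_c(p(c))},\qquad l_c'=-q_c(p(c))\,\rho_c',\qquad A_c'=q_c(y(c)),\tag{7}
$$
with $(\rho_\lambda,l_\lambda,A_\lambda)=(\lambda\theta,\theta,0)$.

As long as $l_c>0$ and $\rho_c<2\theta$, we have $A_c\ge0$ and $0<\rho_c'\le l_c\le\theta$. Hence $\rho_c\le\theta c$, so that $\theta\le w-\rho_c\le1$ on $[x_0,1]$ and $l_c\le q_c\le1$. In turn, $l_c'\ge-l_c$ and $A_c\le1$. The solution therefore exists on all of $[\lambda,c_1]$, and satisfies
$$
\theta/e\le l_c\le q_c\le1,\qquad\theta/(3e)\le\rho_c'\le\theta .
$$
By (7),
$$
\partial_cq_c(x)=q_c(x)\,\rho_c'\,\frac{w(p(c))-w(x)}{(w(x)-\rho_c)(w(p(c))-\rho_c)}=\zeta(c,x)\,(p(c)-x),\tag{8}
$$
where $1/C\le\zeta\le C$.

▷ *Step 2: the baseline market.* Define
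$$
v_0(x):=\min\big\{q_s(x):\ \lambda\le s\le\min\{c_1,1+\lambda-x\}\big\},\qquad x\in[x_0,1],
$$
and let $v_0(x):=v_0(x_0)$ for $x<x_0$. Then $\theta/e\le v_0\le1$. Both partial derivatives of $q_s(x)$ are bounded by $C$, and the upper limit for $s$ is 1-Lipschitz in $x$. So $v_0$ is Lipschitz with a constant $L_1$ that depends only on $w$ and $\gamma$. We set $L_0:=L_1+1$.

For $c\in[\lambda,c_1]$, put $d_c:=v_0(w-\rho_c)-l_c$. On $[x_0,1]$ this equals $(w-\rho_c)(v_0-q_c)$. Its sign is as follows.

- If $x_0\le x\le y(c)$, then $s=c$ is allowed in the minimum, so $d_c(x)\le0$.
- If $x<x_0$, then $d_c(x)\le d_c(x_0)\le0$.
- If $x\ge y(c)$, then $s\mapsto q_s(x)$ is decreasing by (8). Hence $v_0(x)=q_{1+\lambda-x}(x)\ge q_c(x)$, so $d_c(x)\ge0$.

The last case also shows that $v_0(y(c))=q_c(y(c))$, and thus $A_c=\int_{y(c)}^1v_0$. The function
$$
c\mapsto\lambda l_c+\int_{y(c)}^1v_0(w-\rho_c)-\rho_c
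$$
vanishes at $c=\lambda$. Its derivative is $\lambda l_c'+l_c-(1+A_c)\rho_c'$, which is zero by (7). With $G_c:=[y(c),1]$, which has volume $c-\lambda$, we conclude that $\rho_c=c\,l_c+\int_{G_c}d_c$. Consequently, for every Borel set $S$,
$$
\rho_c-\int_Sv_0(w-\rho_c)=l_c(c-|S|)+\int_{S\triangle G_c}|d_c| .\tag{9}
$$

▷ *Step 3: tangency.* Let $M:=p([\lambda,c_1])$. From now on, fix $c\in E\cap[\gamma,1-\gamma]$, and note that $M$ is disjoint from $G_c$. Let $I$ be the component of $E\cap[\gamma/2,c_1]$ that contains $c$. Then $|I|\ge\min\{n\delta,\gamma/2\}\ge\gamma n\delta/4$, and so $|p(I)|\ge\gamma^2/(32n)$.

Let $x=p(s)\in M$. By (8), the minimum that defines $v_0(x)$ is attained at $s$, and $|d_c(x)|$ is comparable to $|\int_s^c(p(t)-x)\,dt|$. Since $0\le p'\le x_0/\sigma$, this quantity is at least $\sigma(x-p(c))^2/(2x_0)$, with equality if $s\in I$. Hence
$$
|d_c(x)|\ge\frac\sigma C\,(x-p(c))^2\ \text{ on }M,\qquad|d_c(x)|\le C\sigma(x-p(c))^2\ \text{ on }p(I).\tag{10}
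$$

▷ *Step 4: the perturbed markets.* Call an interval $[j\beta,(j+1)\beta]$, $j\in\mathbb Z$, a *cell* if it is contained in $M$. Let $\psi_j$ be a tent of height $\beta/4$ on the left half of cell $j$, the negative of such a tent on its right half, and zero elsewhere. For a vector $\omega$ of signs indexed by the cells, put
$$
\psi_\omega:=\sum_j\omega_j\psi_j,\qquad v_\omega:=v_0+\psi_\omega .
$$
For small $\eta$, each $v_\omega$ is $L_0$-Lipschitz with values in $[\theta/3,2]$, and so belongs to $\mathcal V$. Let $\mathcal V_E$ be the set of these functions. It does not depend on $c$.

For small $\eta$, the interval $p(I)$ has a subinterval of length $4\lambda$ that contains $p(c)$. This subinterval contains a union $P$ of cells with $|P|=2\lambda$. The set $S_\omega:=G_c\cup\{x\in P:\psi_\omega(x)>0\}$ has volume $c$. By (9), (10) and the bound $\sigma\lambda^2\le9\eta\beta$,
$$
\int_{S_\omega}v_\omega(w-\rho_c)-\rho_c\ge\frac{\theta\lambda\beta}8-C\sigma\lambda^3\ge\frac{\theta\lambda\beta}{16}
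$$
for small $\eta$. Since $1+\int_Sv_\omega\le3$ for all $S$, the optimal revenue $\varrho^\omega$ of $v_\omega$ at capacity $c$ satisfies $\varrho^\omega\ge\rho_c+\theta\lambda\beta/48$. Using (9) again, we find for every $S\in\mathcal S_c$ that
$$
\begin{aligned}
3\big(\varrho^\omega-r(S,v_\omega)\big)&\ge(\varrho^\omega-\rho_c)+\rho_c-\int_Sv_\omega(w-\rho_c)\\
&\ge\frac{\theta\lambda\beta}{48}+\int_{S\cap M}\big(|d_c|-\psi_\omega(w-\rho_c)\big).
\end{aligned}
$$
Let $\mathcal J$ index the cells that contain a point with $|d_c|<\beta$. Outside these cells, the last integrand is nonnegative. Therefore
$$
3\big(\varrho^\omega-r(S,v_\omega)\big)\ge\frac{\theta\lambda\beta}{48}-\sum_{j\in\mathcal J}\omega_jg_j(S),\qquad g_j(S):=\int_S\psi_j(w-\rho_c).\tag{11}
$$
Here $|g_j|\le\beta^2$, and by (10),
$$
\beta\,\#\mathcal J\le C\sqrt{\beta/\sigma}+2\beta\le C\lambda/\sqrt\eta .
$$

▷ *Step 5: the signs cannot be learned.* Let $\omega$ and $\omega'$ differ only in coordinate $j$. Given an assortment $S$, consider the two densities of the customer's choice with respect to Lebesgue measure on $S$ plus a unit mass at the no-purchase option. Both are at least $\theta/9$, and they differ by at most $C(|\psi_j|+\beta^2)$, where $\psi_j$ is zero at the no-purchase option. Their $\chi^2$-divergence, and hence their Kullback–Leibler divergence, is at most $C\beta^3$.

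By the chain rule and Pinsker's inequality, the laws of the full history under $v_\omega$ and $v_{\omega'}$ are within total variation distance $C\sqrt{T\beta^3}=C\eta^{3/2}$. Pairing $\omega$ with $\omega'$ shows that the average of $\omega_j\mathbb E_\omega g_j(S_t)$ over $\omega$ is at most $C\beta^2\eta^{3/2}$. With $S=S_t$, the expected value of the sum in (11) thus has average at most $C\eta\lambda\beta$.

Now fix $\eta$ small enough for all the requirements above, and such that $C\eta\le\theta/96$. Summing (11) over $t$ shows that the average regret over $\mathcal V_E$ is at least
$$
\frac{\theta\lambda\beta T}{288}\ge\frac{\theta\eta^2}{288}\cdot\frac{T^{2/3}}n .\qquad\square
$$

## Appendix B: Mathematical proofs of Section 5

**Proof of Theorem 3.** Integrate the bound of Theorem 2 with respect to $\nu$. Since $\mathcal V_E$ does not depend on $c$, we obtain
$$
\Delta^*(T,\nu)\ge\kappa\,\frac{T^{2/3}}n\,\nu\big(E\cap[\gamma,1-\gamma]\big)\tag{12}
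$$
for every union $E$ of $n$ intervals of length $nT^{-1/3}$.

(i) The upper bound is Theorem 1(i). For the lower bound, let $n:=\lceil\sigma^{1/2}T^{1/6}\rceil$. Then $n$ intervals of length $nT^{-1/3}$ cover the support of $\nu$, and $T^{2/3}/n\ge\frac12\min\{T^{2/3},\sqrt{T/\sigma}\}$. The condition on the midpoint gives $\nu([\gamma,1-\gamma])\ge\frac12-\gamma$. Now apply (12).

(ii) The lower bound is (12). For the upper bound, let $\pi$ be EUCB, and let $K$ be the least integer with $2^K\ge T^{1/6}$. Then $2^K$ intervals of length $2^KT^{-1/3}$ cover $[0,1]$, so $2^{-K}\le Q_\nu(T)$.

Put $A_k:=\{c:\Delta_\pi(T,v,c)\ge2^{-k}T^{2/3}\}$. Dividing the cover from Theorem 1(ii) into groups of $2^k$ intervals gives $\nu(A_k)\le C(k+1)2^kQ_\nu(T)$. Since $\Delta_\pi\le CT^{2/3}$,
$$
\int\Delta_\pi(T,v,c)\,\nu(dc)\le CT^{2/3}\Big(2^{-K}+\sum_{k=0}^K2^{-k}\nu(A_k)\Big)\le CT^{2/3}Q_\nu(T)\log^2T.\qquad\square
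$$

**Proof of Theorem 4.** Since $\mu_c$ is non-decreasing, we have $\Delta_\pi(T,v,c)\le H_T(c)\le2H_{2^j}(c)$ for $2^j\le T<2^{j+1}$. Recall that Theorem 1 was proved for $H_T$.

(i) Theorem 1(i), applied to $E=\{H_T>R\}$, gives $|\{H_T>R\}|\le CT/R^2$. Hence $|\{H_{2^j}>j2^{j/2}\}|\le C/j^2$, and the claim follows from the Borel–Cantelli lemma.

(ii) Let $\frac12<\alpha'<\alpha$. Every $c$ in the given set satisfies $H_{2^j}(c)\ge2^{j\alpha'}$ for infinitely many $j$. Apply Theorem 1(ii) with $T=2^j$ and $n=\lceil2^{j(2/3-\alpha')}\rceil$. It shows that $\{H_{2^j}\ge2^{j\alpha'}\}$ is covered by at most $Cj\,2^{j(2/3-\alpha')}$ intervals of length at most $2\cdot2^{-j(\alpha'-1/3)}$.

The sum of the $s$-th powers of these lengths, over all $j\ge1$, is finite whenever $s>(2-3\alpha')/(3\alpha'-1)$. For such $s$, the given set has $s$-dimensional Hausdorff measure zero. Letting $\alpha'\uparrow\alpha$ completes the proof. □
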